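# Minimax-Optimal Hypergradient Estimation without Critics or Resets for Decentralized Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized bi-level reinforcement learning (RL), a leader tunes an environment and an entropy-regularized follower responds optimally. Existing estimators of the leader's hypergradient either restart the environment from chosen states or rely on a critic, as the Boltzmann covariance formula of Kudo et al. (2026) does. We show that neither is needed. From $n$ ordinary episodes and $K$ best responses, we estimate the hypergradient with mean squared error $O(H^5\beta^{-2}(1/n+1/K))$, where $H$ is the effective horizon and $\beta$ is the regularization strength. The bound does not depend on the state space, the action space, or the dimension of the leader's parameter. In high dimension we prove a lower bound that matches it in all of $n,K,H,\beta$. We then find a point with expected squared hypergradient norm at most $\epsilon$ using $O(\epsilon^{-3/2})$ episodes and responses, improving the $O(\epsilon^{-2})$ episode bound known with resets or an exact critic. We also obtain a dimension-free rate for black-box followers. All results hold for configurable Markov decision processes and for 2-player Markov games.

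## 1 Introduction

A bi-level RL problem couples two decision makers. A *leader* picks a parameter $\theta\in\mathbb R^d$, and a *follower* solves the Markov decision process (MDP) that $\theta$ determines:

$$
\begin{aligned}
&\max_{\theta}\ J(\theta):=J_L(\theta,g^\theta) &&\text{(Leader)}\\
&\text{s.t. } g^\theta=\arg\max_g J_F(\theta,g). &&\text{(Follower)}
\end{aligned}
$$

Incentive design and environment design are typical examples. The problem is *decentralized* when the leader can announce parameters and see the responses but cannot alter how the follower learns. The gradient $\nabla J$, which includes the effect of $\theta$ on the response, is the *hypergradient*.

The hypergradient contains a product of two conditional expectations at the same state, and one trajectory does not supply independent samples of both. Thoma et al. (2024) handle this by resetting the environment. Kudo et al. (2026) avoid resets by writing one factor as the leader's *Benefit*, which they learn with a critic. Their main theorem is an identity involving the exact Benefit, and it gives no bound on the error of an estimator built from data. This leaves open how accurately the hypergradient can be estimated from interaction alone.

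We determine this accuracy up to absolute constants. After a rearrangement of their formula, the unknown value functions enter only as *scalar* weights on *observable* vectors. The hypergradient therefore lies close to the span of a small sample of those vectors. Its coordinates in this span can be measured by requesting responses to nearby parameters. This gives four results.

1. An estimator with no critic and no resets has mean squared error $O(H^5\beta^{-2}(1/n+1/K))$ on arbitrary state spaces (Theorems 1 and 2).
2. No method does better when $d\ge2K$, even if it sees the follower's value functions (Theorem 3).
3. An $\epsilon$-stationary point can be found with $O(\epsilon^{-3/2})$ episodes and responses, even when the responses are slightly suboptimal (Theorem 4).
4. A dimension-free polynomial rate remains possible when the follower's policy is hidden (Theorem 5).

## 2 Preliminaries

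**Entropy Regularization.** The state space $\mathcal S$ and the follower's action space $\mathcal B$ are standard Borel. Policies are densities with respect to a probability measure $\nu$ on $\mathcal B$. The follower maximizes $\mathbb E\sum_t\gamma_F^t\big(r_F(s_t,b_t)-\beta\log g(b_t\mid s_t)\big)$. For finite $\mathcal B$ and uniform $\nu$, this is Shannon entropy regularization up to an additive constant. The optimal values and policy satisfy

$$
Q_F(s,b)=r_F(s,b)+\gamma_F\mathbb E[V_F(s')\mid s,b],\qquad
V_F(s)=\beta\log\int e^{Q_F(s,b)/\beta}\,\nu(\mathrm db),\qquad
g=e^{(Q_F-V_F)/\beta}. \tag{1}
$$

**Configurable Markov Decision Process.** In a configurable MDP (Metelli et al. 2018), the rewards $r_F^\theta,r_L^\theta$, the transitions and the initial distribution depend on $\theta$. Write $x_t=(s_t,b_t)$. Transitions have positive densities $p^\theta(s'\mid x)$ with respect to an unknown kernel that does not depend on $\theta$. The same holds for the initial distribution, written $p^\theta(s_0\mid x_{-1})$. The leader's objective is

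$$J(\theta)=\mathbb E\sum_{t\ge0}\gamma_L^t\,r_L^\theta(x_t)$$

under $p^\theta$ and $g^\theta$. The leader's value functions are $Q_L$ and $V_L$, and the Benefit is $B_L(s,b)=Q_L(s,b)-V_L(s)$. We put $\ell_t=\nabla\log p^\theta(s_t\mid x_{t-1})$. All gradients are in $\theta$, and we drop the superscript $\theta$ when it is clear.

**Assumption 1 (Bounded and smooth model).** We have $|r_L^\theta|,|r_F^\theta|\le1$ and $\beta\in(0,1]$. The gradients $\nabla r_L^\theta$, $\nabla r_F^\theta$ and $\nabla\log p^\theta$ have Euclidean norm at most $1$ and are $1$-Lipschitz in $\theta$. Both discount factors are at most $\gamma\in[1/2,1)$.

Other finite bounds reduce to these by rescaling $\theta$, $r_L$ and the pair $(r_F,\beta)$. Set

$$H=\frac1{1-\gamma},\qquad \lambda_L=\frac{\gamma_L}{\gamma},\qquad \lambda_F=\frac{\gamma_F}{\gamma},\qquad \varrho=\frac{\beta}{30H^3}.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The letter $C$ denotes a quantity bounded by a fixed polynomial in $H$ and $1/\beta$, and it may change from line to line. Neither depends on $\mathcal S$, $\mathcal B$ or $d$. We write $\Pi_U$ for orthogonal projection onto $U$.

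**2-Player Markov Game.** In a Markov game (MG), the leader draws $a\sim f_\theta(\cdot\mid s)$ and the follower acts after seeing $(s,a)$. This is a configurable MDP with state $(s,a)$, transitions $p(s'\mid s,a,b)f_\theta(a'\mid s')$, and rewards that do not depend on $\theta$.

**Interaction Model.** As in Kudo et al. (2026), the leader can evaluate its own reward and the three gradients in Assumption 1. It can therefore evaluate $p^\vartheta/p^\theta$, whose logarithm is a line integral of $\nabla\log p$. We count two resources.

- A *response*: the leader announces $\theta$ and the follower solves its MDP. Except in Section 4.5, the leader can then evaluate the resulting policy.
- An *episode* at an announced $\theta$: a trajectory $\tau=(x_0,\dots,x_T)$ started from the initial distribution. The stopping time $T$ is drawn independently with $\Pr(T\ge t)=\gamma^t$, so the mean length is $H$.

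There are no resets to chosen states. The return $R_\tau(\theta)=\sum_{t\le T}\lambda_L^t r_L^\theta(x_t)$ has mean $J(\theta)$.

## 3 Related Works

**Bi-Level RL in Configurable MDPs.** HPGD (Thoma et al. 2024) reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ in $O(\epsilon^{-2})$ iterations, each using rollouts from chosen states. SoBiRL (Yang et al. 2025) treats reward design and also needs repeated visits to states. BC-HG (Kudo et al. 2026) appeals to the convergence guarantee of HPGD, which presupposes an accurate Benefit. To our knowledge, $O(\epsilon^{-2})$ is the best previous episode bound in the decentralized model.

Other work trains both levels together (Zeng et al. 2026; Gaur et al. 2026; Saxena et al. 2026). Saxena et al. obtain $\tilde O(\epsilon^{-2})$ samples for reward design, up to an error floor caused by function approximation. Their count includes the follower's training. Ours, like the outer count for HPGD, does not, so those two totals are not directly comparable.

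**Markov Games and Black-Box Followers.** Kudo et al. (2026) extend their formula to MGs and list suboptimal and black-box followers as open directions. Kusaka et al. (2026) address black-box followers by inverse RL. They assume a linear follower reward, a rank condition, and known or simulable dynamics, and they retain the critic. Theorem 5 needs none of these. Zhang (2026) studies minimax regret against quantal followers, which is a different criterion.

**Techniques We Build On.** Approximating a mean from the span of a few samples is Maurey's empirical method (Pisier 1981). Choosing perturbation directions from side information appears in Maheswaranathan et al. (2019), Singhal et al. (2023) and Huebotter et al. (2026). We also use likelihood-ratio gradients (Williams 1992) and a total-variance argument in the style of Azar et al. (2013). Recursive variance reduction (Fang et al. 2018) gives $O(\epsilon^{-3/2})$ in single-agent RL (Xu et al. 2020), and our schedule follows its nested and tree-based forms (Zhou et al. 2018; Arora et al. 2023). The obstruction behind our lower bound is double sampling (Baird 1995), for which Duan et al. (2021) prove a lower bound in Bellman error minimization.

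## 4 Proposed Approach

Our method first finds a subspace that nearly contains the hypergradient and then measures the hypergradient inside it. All proofs are in the Appendix.

### 4.1 Hypergradient for Configurable MDPs

Theorem 1 of Kudo et al. (2026), which builds on Thoma et al. (2024), states that

$$
\nabla J(\theta)=\mathbb E\sum_{t\ge0}\gamma_L^t\Big(\nabla r_L(x_t)+V_L(s_t)\,\ell_t+\beta^{-1}B_L(x_t)\nabla Q_F(x_t)\Big). \tag{2}
$$

We regroup (2) by the time at which each vector is observed. Define

$$
m_t=\sum_{i=0}^t\lambda_L^i\lambda_F^{t-i}B_L(x_i),\qquad D_t=V_F(s_t)-\mathbb E[V_F(s_t)\mid x_{t-1}],
$$

with $m_{-1}=D_0=0$. For an episode $\tau$, let

$$
Z^\theta_\tau=H\Big[\lambda_L^T\,\nabla r_L(x_T)+\frac{m_T}{\beta}\,\nabla r_F(x_T)+\Big(\lambda_L^TV_L(s_T)+\frac{\lambda_Fm_{T-1}D_T}{\beta}\Big)\ell_T\Big].
$$

The leader cannot compute $Z^\theta_\tau$. It can, however, compute a subspace that contains it:

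$$
U_\tau^\theta=\operatorname{span}\{\nabla r_L^\theta(x_T),\ \nabla r_F^\theta(x_T),\ \nabla\log p^\theta(s_T\mid x_{T-1})\}.
$$

**Theorem 1 (The hypergradient is near an observable subspace).** Under Assumption 1,

$$\mathbb E Z_\tau^\theta=\nabla J(\theta),\qquad \mathbb E\|Z^\theta_\tau\|^2\lesssim H^5\beta^{-2}.$$

Consequently, if $U=U^\theta_{\tau_1}+\dots+U^\theta_{\tau_k}$ for $k\ge1$ independent episodes at $\theta$, then

$$
\mathbb E\|\nabla J(\theta)-\Pi_U\nabla J(\theta)\|^2\lesssim\frac{H^5}{\beta^2k}.
$$

To measure $\Pi_U\nabla J$, we reweight episodes recorded at $\theta$. Given the response to a parameter $\vartheta$, put

$$
\widehat F_\tau(\vartheta)=R_\tau(\vartheta)\prod_{t=0}^T\frac{p^\vartheta(s_t\mid x_{t-1})\,g^\vartheta(b_t\mid s_t)}{p^\theta(s_t\mid x_{t-1})\,g^\theta(b_t\mid s_t)}. \tag{3}
$$

For episodes $\tau_1,\dots,\tau_n$, an orthonormal basis $(u_j)$ of $U$ and a step $h>0$, define

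$$
\widehat G(\vartheta;U)=\sum_ju_j\,\frac1n\sum_{i=1}^n\frac{\widehat F_{\tau_i}(\vartheta+hu_j)-\widehat F_{\tau_i}(\vartheta)}h. \tag{4}
$$

Each direction costs one response and no new episodes. No value function of either player appears in (4).

**Theorem 2 (Upper bound).** Let $n,K\ge1$ and $k=\min\{n,\lfloor(K-1)/3\rfloor\}$. Draw $n$ episodes at $\theta$ and form $U$ from the first $k$, with $U=\{0\}$ if $k=0$. Then $\widehat G(\theta;U)$ uses at most $K$ responses. Under Assumption 1, for a suitable $C$ and every $0<h\le1/(CK)$,

$$
\mathbb E\|\widehat G(\theta;U)-\nabla J(\theta)\|^2\lesssim\frac{H^5}{\beta^2}\Big(\frac1n+\frac1K\Big).
$$

### 4.2 A Matching Lower Bound

BC-HG uses one response per estimate, whereas (4) uses several. The extra responses are necessary.

**Theorem 3 (Lower bound).** Let $\gamma\in[1/2,1)$, $\beta\in(0,1]$, $n,K\ge1$ and $d\ge2K$. Consider any randomized, adaptive leader that requests at most $K$ responses and observes at most $n$ trajectories, of any length, from the initial distribution. The leader may know $r_L$, $r_F$, $\beta$ and the discount factors, and each response may reveal $g^\theta$, $Q_F^\theta$ and $V_F^\theta$ at every state. Then there is an instance satisfying Assumption 1, with $\gamma_L=\gamma_F=\gamma$, on which the leader's estimate $\widehat G$ obeys

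$$
\mathbb E\|\widehat G-\nabla J(0)\|^2\gtrsim\frac{H^5}{\beta^2}\Big(\frac1n+\frac1K\Big).
$$

Theorems 2 and 3 identify the minimax rate. Some condition on $d$ is needed, because $d+1$ responses allow the choice $U=\mathbb R^d$.

For $K=1$, no number of trajectories improves on the estimate $\widehat G=0$ by more than a constant factor in the worst case. A guarantee for a single-response estimator based on (2) must therefore assume more, such as a small state space or a function class that fits the Benefit.

### 4.3 Hypergradient for 2-Player Markov Games

In an MG, $U_\tau^\theta$ is spanned by the leader's own score $\nabla\log f_\theta(a_T\mid s_T)$, and the transition ratio in (3) is $f_\vartheta/f_\theta$.

**Corollary 1 (Minimax rate for MGs).** Over MGs satisfying Assumption 1 with $d\ge2K$, the minimax mean squared error is $\Theta(H^5\beta^{-2}(1/n+1/K))$. It is attained without knowledge of the dynamics or of the follower's reward.

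### 4.4 Implementation

We now optimize $J$, and we allow the follower to be inexact.

**Assumption 2 ($\delta$-accurate follower).** Each response to $\theta$ is a policy $\tilde g^\theta$ that the leader can evaluate and that satisfies $|\log\tilde g^\theta-\log g^\theta|\le\delta$ everywhere, where $\delta\le1/(10H)$.

Episodes are now generated by $\tilde g$, and $\tilde g$ replaces $g$ throughout (3). The objective $J$ is still defined by the exact response.

Projection makes (4) biased, and the biases would accumulate in a step-by-step recursive estimator. We therefore estimate gradient differences over dyadic intervals, so that the errors form a geometric series.

> **Algorithm 1: Span-Probing HyperGradient (SP-HG)**
>
> **Input:** $\theta_0$ and a power of two $q\ge2$. Set $\eta=\varrho/q$ and $h=\varrho/q^2$.
>
> For $i=0,\dots,q^2-1$:
>
> 1. If $q$ divides $i$, draw $q^2$ episodes at $\theta_i$. Set $U=\sum_\tau U_\tau^{\theta_i}$ and $v_i=\widehat G(\theta_i;U)$.
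> 2. Otherwise, let $2^j$ be the largest power of two dividing $i$, and let $i'=i-2^j$. Draw $k_j=\lceil2^{3j/2}q^{1/2}\rceil$ episodes at $\theta_i$. Set $U=\sum_\tau(U_\tau^{\theta_i}+U_\tau^{\theta_{i'}})$. Using these episodes in both terms, set $v_i=v_{i'}+\widehat G(\theta_i;U)-\widehat G(\theta_{i'};U)$.
> 3. Set $\theta_{i+1}=\theta_i+\eta v_i/\|v_i\|$, with $0/0=0$.
>
> **Output:** $\hat\theta=\theta_I$, where $I$ is uniform among the $q^2/2$ indices with the smallest $\|v_i\|$.

**Theorem 4 (Convergence).** Suppose Assumptions 1 and 2 hold with $\delta\le q^{-4}$. Algorithm 1 uses at most $4q^3$ episodes and $56q^3$ responses, and $\mathbb E\|\nabla J(\hat\theta)\|^2\le C/q^2$. Hence, for $\epsilon\in(0,1]$ and $\delta\le\epsilon^2/C$, it reaches $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ with $C\epsilon^{-3/2}$ episodes and responses.

The accuracy required of the follower is stricter than the $O(\epsilon)$ tolerated by HPGD. Soft value iteration still attains it in $O(\log(1/\epsilon))$ sweeps per response, because (1) is a contraction.

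### 4.5 Black-Box Follower

The subspace in Theorem 1 can be computed without the follower's policy. If that policy is hidden, we can replace (4) by the one-point estimator of Flaxman et al. (2005), restricted to $U$.

Replace steps 1 and 2 of Algorithm 1 as follows. Form $U$ from $q^2$ episodes at $\theta_i$, and set $h=1/q$ and $n=\min\{d,3q^2\}^2q^4$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from the unit sphere of $U$. Run one episode at each $\theta_i+h\xi_l$, and call its return $R_l$. Set

$$
v_i=\frac{\dim U}{nh}\sum_{l=1}^nR_l\,\xi_l,
$$

with $v_i=0$ if $U=\{0\}$.

**Theorem 5 (Black-box follower).** Suppose Assumption 1 holds and responses are exact. For $\epsilon\in(0,1]$, this variant reaches $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ with

$$C\min\{d,1/\epsilon\}^2\epsilon^{-3}\le C\epsilon^{-5}$$

episodes and responses. It never evaluates the follower's policy, values or reward.

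The method does use $\nabla_\theta r_F^\theta$. This gradient is zero in MGs and in the setting of Kusaka et al. (2026). In an MG, the leader needs only the states, its own actions and its realized rewards.

## 5 Conclusion

Without resets, the minimax error of hypergradient estimation in high dimension is $\Theta(H^5\beta^{-2}(1/n+1/K))$, and it is attained without a critic. The same construction gives $O(\epsilon^{-3/2})$ interaction complexity for optimization and a dimension-free rate for black-box followers.

We do not claim that the rates in Theorems 4 and 5 are optimal. Our bounds count interaction rather than arithmetic, and we have not tested the method experimentally. Assumption 1 excludes unbounded models such as linear-quadratic control, which remain to be treated.

## Appendix: Proofs

### A.1 Preliminaries

We view an episode as the initial segment of an infinite trajectory that is independent of $T$. We have $\mathbb ET=H-1$ and $\mathbb E(T+1)^r\le r!\,H^r$ for integers $r\ge1$. By (1), $|Q_F|,|V_F|\le1/(1-\gamma_F)\le H$. Likewise $|Q_L|,|V_L|\le H$.

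Let $P$ be the kernel of the chain $(x_t)$ under the exact response. Define

$$
\chi(x)=\mathbb E[D_1^2\mid x_0=x],\qquad
\phi(x)=\nabla r_F(x)+\gamma_F\mathbb E[D_1\ell_1\mid x_0=x],\qquad
\Psi_t=\sum_{i\le t}\big(\ell_i+\nabla\log g(b_i\mid s_i)\big).
$$

Then $\chi\le H^2$ and $\|\phi\|\le1+\gamma\sqrt\chi\le H$.

Call a scalar- or vector-valued function *regular* if it is bounded by $C$ and $C$-Lipschitz in $\theta$, uniformly in its other arguments.

**Lemma 1.** The function $Q_F$ is differentiable in $\theta$, and

$$
\nabla Q_F=\phi+\gamma_FP\nabla Q_F,\qquad
\beta\nabla\log g(b\mid s)=\nabla Q_F(s,b)-\mathbb E_{b'\sim g(\cdot\mid s)}\nabla Q_F(s,b'). \tag{5}
$$

Moreover $\|\nabla\log g\|\le2H^2/\beta$, and $\nabla\log g$, $V_L$, $B_L$ and $D_t$ are regular.

*Proof.* Since $\nabla p=p\,\nabla\log p$, the density $p^\theta(\cdot\mid x)$ is $1$-Lipschitz in $L^1$, and its gradient is $2$-Lipschitz in $L^1$, uniformly in $x$. Differentiating $\int p=1$ gives $\mathbb E[\ell_t\mid x_{t-1}]=0$.

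The soft Bellman operator in (1) is therefore continuously Fréchet differentiable in $(\theta,Q)$, with $Q$ in the Banach space of bounded measurable functions. Its derivative in $Q$ is $\gamma_F$ times a Markov kernel, so the implicit function theorem applies. Differentiating (1) gives $\nabla V_F=\mathbb E_g\nabla Q_F$ and then (5). Here $V_F(s_1)$ may be replaced by $D_1$ because $\ell_1$ has conditional mean zero.

It follows that $\|\nabla Q_F\|\le H^2$ and $\|\nabla\log g\|\le2H^2/\beta$. Thus $V_F$ is regular, and $p$, $g$ and $P$ are $C$-Lipschitz in total variation. Regularity is preserved by sums, products and integration against these kernels. For $\lambda\le\gamma$ it is also preserved by $(I-\lambda P)^{-1}$, because

$$
(I-\lambda P^\vartheta)^{-1}-(I-\lambda P^\theta)^{-1}=\lambda(I-\lambda P^\vartheta)^{-1}(P^\vartheta-P^\theta)(I-\lambda P^\theta)^{-1}.
$$

None of these operations introduces a dimension factor. Hence $D_t$, $\phi$, $\nabla Q_F$ and $\nabla\log g$ are regular. So are $Q_L=(I-\gamma_LP)^{-1}r_L$, $V_L$ and $B_L$. ∎

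**Lemma 2.** For all $t\ge0$ and all $x_0$,

$$\sum_{i\le t}\mathbb EB_L(x_i)^2\le H^2+2Ht, \tag{6}$$

$$\sum_{i\le t}\mathbb E[\chi(x_i)\mid x_0]\le6H(H+t),\qquad \sum_{i\ge0}\gamma^i\,\mathbb E[\chi(x_i)\mid x_0]\le12H^2, \tag{7}$$

$$\mathbb E\|\Psi_t\|^2\le66\,\beta^{-2}H^2(H+t). \tag{8}$$

*Proof.* Let $(y_i)$ be a Markov chain with kernel $\mathsf P$ and any initial law. Suppose $f=c+\lambda\mathsf Pf$, where $0\le\lambda\le1$ and $\|f\|\le A$. Then $\|\mathsf Pf\|^2\ge\|f-c\|^2\ge\|f\|^2-2A\|c\|$. Insert this in

$$\mathbb E\|f(y_{i+1})-\mathsf Pf(y_i)\|^2=\mathbb E\|f(y_{i+1})\|^2-\mathbb E\|\mathsf Pf(y_i)\|^2$$

and sum over $i<t$. The sum telescopes to

$$
\mathbb E\|f(y_0)\|^2+\sum_{i<t}\mathbb E\|f(y_{i+1})-\mathsf Pf(y_i)\|^2\le A^2+2A\sum_{i<t}\mathbb E\|c(y_i)\|. \tag{9}
$$

For the chain $(x_i)$, we have $\mathbb E[f(x_i)\mid s_i]=\mathbb E[f(x_i)\mid x_{i-1},s_i]$. Conditioning on more variables lowers the mean squared prediction error. So for this chain the left side of (9) is at least $\sum_{i\le t}\mathbb E\|f(x_i)-\mathbb E[f(x_i)\mid s_i]\|^2$. Taking $f=Q_L$ and $c=r_L$ gives (6).

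For (7), use the state chain with $f=V_F$, $\lambda=\gamma_F$ and $c(s)=\mathbb E_g[r_F-\beta\log g]$. Since $\nu$ is a probability measure, $\mathbb E_g\log g\ge0$. Hence $c\le1$, which implies $|c|\le2-c$. Also

$$
\sum_{i<t}\mathbb Ec(y_i)=\mathbb EV_F(y_0)-\mathbb EV_F(y_t)+(1-\gamma_F)\sum_{i=1}^t\mathbb EV_F(y_i)\ge-2H-t.
$$

So $\sum_{i<t}\mathbb E|c(y_i)|\le2H+3t$, and the right side of (9) is at most $5H^2+6Ht$.

Apply this to $y_i=s_{i+1}$ conditionally on $x_0$. Conditioning additionally on the actions lowers the variances, so $\sum_{i=1}^t\mathbb E[\chi(x_i)\mid x_0]\le5H^2+6Ht$. Adding $\chi(x_0)\le H^2$ proves the first bound in (7). Averaging it over $t=T$ proves the second.

By (5), (7) and Cauchy–Schwarz,

$$
\|\nabla Q_F\|\le H+\sqrt{12H^3}\le5H^{3/2},\qquad
\sum_{i<t}\mathbb E\|\phi(x_i)\|\le t+\sqrt{6tH(H+t)}\le4\sqrt H\,(H+t).
$$

Now (9) with $f=\nabla Q_F$ and $c=\phi$ yields $\beta^2\sum_{i\le t}\mathbb E\|\nabla\log g(b_i\mid s_i)\|^2\le65H^2(H+t)$. The vectors $\ell_0,\nabla\log g(b_0\mid s_0),\ell_1,\dots$ are martingale differences, and $\|\ell_i\|\le1$. This gives (8). ∎

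The next lemma controls reweighting and finite differences. Fix $\theta$ and a response $\tilde g^\theta$ satisfying Assumption 2; exact responses are the case $\delta=0$. For an episode generated by this response, define

$$
W_\tau(\vartheta)=\prod_{t\le T}\frac{p^\vartheta(s_t\mid x_{t-1})\,g^\vartheta(b_t\mid s_t)}{p^\theta(s_t\mid x_{t-1})\,\tilde g^\theta(b_t\mid s_t)},\qquad
F_\tau=W_\tau R_\tau,\qquad
\Gamma_\tau=(T+1)^3e^{(T+1)/(3H)}.
$$

The numerator of $W_\tau$ uses the exact response. A bar denotes an average over the batch of episodes, and $\mathbb B$ is the closed ball of radius $\varrho$ around $\theta$.

**Lemma 3.**

(a) $\mathbb E\Gamma_\tau^2\le C$. On $\mathbb B$, the gradient $\nabla F_\tau$ is bounded by $C\Gamma_\tau$ and is $C\Gamma_\tau$-Lipschitz, and $\mathbb E\nabla F_\tau=\nabla J$. In particular, $\nabla J$ is $C$-Lipschitz on $\mathbb R^d$.

(b) If $\|\vartheta-\theta\|+h\le\varrho$, then for every subspace $U$, including one that depends on the episodes,

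$$
\|\widehat G(\vartheta;U)-\Pi_U\nabla\bar F(\vartheta)\|\le C\sqrt{\dim U}\,(h+\delta/h)\,\bar\Gamma.
$$

*Proof.* The moment bound follows from $\gamma^t\le e^{-t/H}$. By Lemma 1, $\|\nabla\log W_\tau\|=\|\Psi_T^\vartheta\|\le3H^2(T+1)/\beta$. Our choice of $\varrho$ and the bound on $\delta$ therefore give, on $\mathbb B$,

$$
W_\tau\le e^{(T+1)/(5H)},\qquad \|\nabla W_\tau\|\le C(T+1)\,e^{(T+1)/(5H)}. \tag{10}
$$

Each of $R_\tau$, $\nabla R_\tau$ and $\Psi_T$ is a sum of $T+1$ regular terms. The bounds on $\nabla F_\tau=W_\tau(\nabla R_\tau+R_\tau\Psi_T)$ follow. A change of measure gives $\mathbb EF_\tau=J$, and dominated convergence allows differentiation. The centre $\theta$ is arbitrary, so the Lipschitz bound on $\nabla J$ is global. This proves (a).

On $\mathbb B$ we also have

$$|\widehat F_\tau-F_\tau|\le(T+1)\,W_\tau\,\big(e^{\delta(T+1)}-1\big)\le\delta\,\Gamma_\tau.$$

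By Taylor's theorem, each coefficient in (4) thus differs from $u_j^\top\nabla\bar F(\vartheta)$ by at most $C(h+\delta/h)\bar\Gamma$. This proves (b). ∎

### A.2 Proof of Theorem 1

*The mean.* We first verify (2) in our setting. Lemma 3(a) with $\delta=0$ gives

$$\nabla J=\mathbb E[\nabla R_\tau+R_\tau\Psi_T]=\sum_t\gamma_L^t\,\mathbb E[\nabla r_L(x_t)+r_L(x_t)\Psi_t].$$

Collecting the rewards that multiply each increment of $\Psi$ and using the Markov property, we get

$$
\nabla J=\sum_t\gamma_L^t\,\mathbb E\big[\nabla r_L(x_t)+V_L(s_t)\ell_t+Q_L(x_t)\nabla\log g(b_t\mid s_t)\big].
$$

By (5), the last term has conditional mean $\beta^{-1}\operatorname{Cov}(Q_L,\nabla Q_F\mid s_t)=\beta^{-1}\mathbb E[B_L\nabla Q_F\mid s_t]$. This is the covariance step of Kudo et al., and it gives (2).

Unrolling (5),

$$
\nabla Q_F(x_i)=\mathbb E\Big[\sum_{t\ge i}\gamma_F^{t-i}\big(\nabla r_F(x_t)+\gamma_FD_{t+1}\ell_{t+1}\big)\ \Big|\ x_0,\dots,x_i\Big].
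$$

Substitute this into (2) and exchange the absolutely convergent sums. The third term of (2) becomes

$$
\beta^{-1}\sum_t\gamma^t\,\mathbb E\big[m_t\nabla r_F(x_t)+\lambda_Fm_{t-1}D_t\ell_t\big].
$$

Since $\Pr(T=t)=\gamma^t/H$, we conclude that $\nabla J=\mathbb EZ^\theta_\tau$.

*The second moment.* The process $M_t=\sum_{i\le t}B_L(x_i)$ is a martingale. Put $A_t=\max_{i\le t}M_i^2$ and $A_{-1}=0$. Doob's inequality and (6) give $\mathbb EA_t\le4(H^2+2Ht)$, so $\mathbb EA_T\le12H^2$.

For fixed $t$, the coefficients $c_i=\lambda_L^i\lambda_F^{t-i}$ lie in $[0,1]$ and are monotone in $i$. Summation by parts gives $m_t=c_tM_t+\sum_{i<t}(c_i-c_{i+1})M_i$. Hence $m_t^2\le4A_t$ and $\mathbb Em_T^2\le48H^2$.

The increments $A_i-A_{i-1}$ are nonnegative and determined by $x_0,\dots,x_i$. The Markov property and (7) therefore give

$$
\begin{aligned}
\mathbb E[m_{T-1}^2D_T^2]
&\le\frac4H\sum_t\gamma^t\,\mathbb E[A_t\,\chi(x_t)]
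=\frac4H\sum_i\mathbb E\Big[(A_i-A_{i-1})\sum_{t\ge i}\gamma^t\chi(x_t)\Big]\\
&\le48H\sum_i\gamma^i\,\mathbb E[A_i-A_{i-1}]
=48H\,\mathbb EA_T\le576H^3.
\end{aligned}
$$

The three vectors in $Z_\tau^\theta$ have norm at most $1$, so

$$
\mathbb E\|Z_\tau^\theta\|^2\le4H^2\big(1+48H^2\beta^{-2}+H^2+576H^3\beta^{-2}\big)\lesssim H^5\beta^{-2}.
$$

*The projection.* The average $\bar Z$ over the $k$ episodes belongs to $U$. Hence $\|\nabla J-\Pi_U\nabla J\|\le\|\nabla J-\bar Z\|$. The right side has mean square at most $\mathbb E\|Z_\tau^\theta\|^2/k$. ∎

### A.3 Proof of Theorem 2

The estimator uses $1+\dim U\le1+3k\le K$ responses. If $k=0$, then $K\le3$ and the error is $\|\nabla J\|^2\le\mathbb E\|Z_\tau^\theta\|^2$, which suffices. Otherwise $1/k\le1/n+6/K$.

By (8) and the independence of $T$ from the trajectory,

$$
\mathbb E\|\nabla F_\tau(\theta)\|^2\le2\,\mathbb E(T+1)^2+132\,\beta^{-2}H^2\,\mathbb E[(T+1)^2(H+T)]\lesssim H^5\beta^{-2}.
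$$

Projections are contractions, so every realization satisfies

$$
\|\widehat G-\nabla J\|\le\|\widehat G-\Pi_U\nabla\bar F\|+\|\nabla\bar F-\nabla J\|+\|\Pi_U\nabla J-\nabla J\|.
$$

In particular, $U$ need not be independent of the batch.

By Lemma 3(b), the first term has mean square at most $Ckh^2$. Taking the constant in the hypothesis on $h$ large enough ensures that $h\le\varrho$ and that this bound is at most $1/K$. The second term is the error of an average of $n$ independent unbiased terms, so its mean square is $\lesssim H^5/(\beta^2n)$. By Theorem 1, the third has mean square $\lesssim H^5/(\beta^2k)$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

We may assume $d=2K$, since the instance can ignore any further coordinates. In our construction, a trajectory may reveal how an action benefits the leader or how $\theta$ affects its value to the follower, but never both.

*The instances.* Let $\mathcal B=\{0,1\}$ with $\nu$ uniform, and write $\operatorname{sig}(a)=1/(1+e^{-a})$. There are three kinds of states:

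- start states $1,\dots,N$, with the uniform initial distribution;
- absorbing states $\bot$, $+$ and $-$;
- walk states $(z,j)$, where $z$ is a unit vector in $\mathbb R^d$ and $j\in\mathbb Z$.

The leader's reward is $\pm1$ at the states $\pm$. The follower's reward is $\operatorname{sign}(j)$ at $(z,j)$, with $\operatorname{sign}(0)=0$. All other rewards are zero. Under either action, $(z,j)$ moves to $(z,j\pm1)$ with probability $\operatorname{sig}(\pm\theta^\top z)$.

Each start state $s$ has an unknown unit vector $\mu_s$ and an unknown number $\sigma_s\in[-1,1]$. Action $0$ leads to $\bot$. Action $1$ triggers a fair coin. Heads leads to $\pm$ with probabilities $(1\pm\sigma_s)/2$, and tails leads to $(\mu_s,0)$.

Assumption 1 holds. The rewards and $\nabla\log p^\theta$ are given by the same formulas for all $(\mu,\sigma)$, so evaluating them reveals nothing.

*The hypergradient.* Outside the start states the follower is indifferent and incurs no regularization cost. Hence $V_F(z,0)=\omega(\theta^\top z)$, where $\omega(a)=\sum_t\gamma^t\,\mathbb E_a\operatorname{sign}(j_t)$ for the walk from $0$ with upward probability $\operatorname{sig}(a)$. We have $\omega(0)=0$. At $a=0$ the score of the first $t$ steps is $j_t/2$, so $\omega'(0)=\frac12\sum_t\gamma^t\,\mathbb E_0|j_t|$.

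Hölder's inequality gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}\big/(\mathbb EX^4)^{1/2}. \tag{11}$$

Applied to $j_t$ and to $\sqrt T$, it yields $\mathbb E_0|j_t|\ge\sqrt{t/3}$ and $\mathbb E\sqrt T\ge\sqrt H/4$. Since $\sum_t\gamma^t\sqrt t=H\,\mathbb E\sqrt T$, we get $\omega'(0)\gtrsim H^{3/2}$.

At a start state, action $0$ has value zero for both players, while

$$Q_F(s,1)=\tfrac\gamma2\,\omega(\theta^\top\mu_s),\qquad Q_L(s,1)=\tfrac\gamma2H\sigma_s.$$

The follower takes action $1$ with probability $\operatorname{sig}(Q_F(s,1)/\beta)$. Therefore

$$
\nabla J(0)=\frac\alpha N\sum_{s=1}^N\sigma_s\mu_s,\qquad \alpha=\frac{\gamma^2H\,\omega'(0)}{16\beta}\gtrsim\frac{H^{5/2}}\beta. \tag{12}
$$

The response to $\theta$, including its value functions, depends on the instance only through $(\theta^\top\mu_s)_{s\le N}$.

*The term $1/n$.* Take $N=1$, fix $\mu_1$, and let $\sigma_1=\pm\sigma$ with $\sigma=1/(4\sqrt n)$. The two instances have identical responses. All observations can be generated from $n$ independent signs with mean $\sigma_1$, together with randomness that does not depend on the instance.

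The Kullback–Leibler divergence between the two laws is thus at most $n\sigma\log\frac{1+\sigma}{1-\sigma}\le3n\sigma^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. The two hypergradients are $2\alpha\sigma$ apart. On one of the instances, the error is therefore at least $\alpha\sigma$ with probability at least $1/4$, and the risk is $\gtrsim\alpha^2/n$.

*The term $1/K$.* Take $N\ge\max\{n^2,96K\}$. Draw $w,\mu_1,\dots,\mu_N$ independently and uniformly from the unit sphere, and put $\sigma_s=\operatorname{sign}(w^\top\mu_s)$. By symmetry, $\mathbb E[\sigma_s\mu_s\mid w]=c_dw$, where $c_d=\mathbb E|w^\top\mu_s|$. The second and fourth moments of $w^\top\mu_s$ are $1/d$ and $3/(d(d+2))$, so (11) gives $c_d^2\ge1/(3d)$. By (12),

$$\mathbb E\|\alpha^{-1}\nabla J(0)-c_dw\|^2\le1/N. \tag{13}$$

Draw in advance the start state and coin of each trajectory, the uniform variables that drive actions and walk steps, and the leader's internal randomness. All of this is independent of $(w,\mu)$. With probability at least $1/2$, the $n$ start states are distinct. Condition on any such draw, and let $\mathcal H$ be the set of drawn start states whose coin is heads.

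Give the leader, at no cost, $\mu_s$ for every $s\notin\mathcal H$ and $\sigma_s$ for every $s\in\mathcal H$. When it announces $\theta$, give it $(\theta^\top\mu_s)_{s\in\mathcal H}$. This information determines every response. It also determines every trajectory, because a trajectory whose coin is tails starts outside $\mathcal H$.

The announcements now act as linear queries. By Gram–Schmidt, adding directions if necessary, we may assume that they are $K$ adaptively chosen orthonormal vectors $u_1,\dots,u_K$. Let $\mathcal T_i$ be the leader's information after $i$ queries. Let $\mathcal O_i$ be the group of orthogonal maps that fix $u_1,\dots,u_i$.

We claim that the conditional law of $X=(w,(\mu_s)_{s\in\mathcal H})$ given $\mathcal T_i$ is invariant under the simultaneous action of $\mathcal O_i$ on all components. We use the fact that a law invariant under a compact group remains invariant after conditioning on an invariant statistic.

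- For $i=0$, the law of $X$ is orthogonally invariant and independent of $(\mu_s)_{s\notin\mathcal H}$. The signs $(\sigma_s)_{s\in\mathcal H}$ are invariant statistics.
- Given $\mathcal T_i$, the vector $u_{i+1}$ is fixed and $\mathcal O_{i+1}\subset\mathcal O_i$. The new observation $(u_{i+1}^\top\mu_s)_{s\in\mathcal H}$ is $\mathcal O_{i+1}$-invariant.

The claim follows by induction.

Let $w_i$ be the component of $w$ orthogonal to $u_1,\dots,u_i$. Given $\mathcal T_i$, it is spherically symmetric in a space of dimension $d-i$. Hence

$$
\mathbb E\|w_{i+1}\|^2=\Big(1-\frac1{d-i}\Big)\mathbb E\|w_i\|^2,\qquad
\mathbb E\|w_K\|^2=\frac{d-K}{d}=\frac12,\qquad
\mathbb E[w_K\mid\mathcal T_K]=0.
$$

Every $\mathcal T_K$-measurable estimate of $w$ thus has mean squared error at least $1/2$. Accounting for the probability that the start states are distinct,

$$\mathbb E\|\alpha^{-1}\widehat G-c_dw\|^2\ge\frac{c_d^2}4\ge\frac1{24K}.$$

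By (13) and the triangle inequality in $L^2$, we obtain $\mathbb E\|\widehat G-\nabla J(0)\|^2\ge\alpha^2/(96K)$. This is an average over instances, so some instance has at least this risk. The larger of the two lower bounds is at least half their sum, which proves Theorem 3.

*Markov games.* The upper bound in Corollary 1 is Theorem 2 applied through the reduction in Section 2. For the lower bound, let the leader choose $a\in\{\pm1\}$ with $f_\theta(a\mid z,j)=\operatorname{sig}(a\theta^\top z)$, and let the walk move to $(z,j+a)$. At other states $a$ is uniform and has no effect. The hypergradient and the available information are unchanged, so the same proof applies. ∎

### A.5 Proof of Theorem 4

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $e_i=v_i-\nabla J(\theta_i)$.

**Lemma 4.** If $\|e_i\|_{L^2}\le C/q$ for all $i<q^2$, then the update and output rules of Algorithm 1 give $\mathbb E\|\nabla J(\hat\theta)\|^2\le C/q^2$.

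*Proof.* By Lemma 3(a),

$$J(\theta_{i+1})\ge J(\theta_i)+\eta\|v_i\|-\eta\|e_i\|-C\eta^2.$$

Sum over $i$ and use $|J|\le H$. The average $\bar v=q^{-2}\sum_i\|v_i\|$ then satisfies

$$\bar v\le\frac{2H}{\varrho q}+q^{-2}\sum_i\|e_i\|+C\eta,$$

so $\|\bar v\|_{L^2}\le C/q$. Every index eligible for output has $\|v_i\|\le2\bar v$. Also $\mathbb E\|e_I\|^2\le2q^{-2}\sum_i\mathbb E\|e_i\|^2\le C/q^2$. The result follows from $\|\nabla J(\theta_I)\|\le\|v_I\|+\|e_I\|$. ∎

*Error in one iteration.* Condition on the past and on the response at $\theta_i$, and apply Lemma 3 with centre $\theta_i$. Put $Y_\tau(\vartheta)=W_\tau(\vartheta)Z_\tau^\vartheta$. By Theorem 1 and a change of measure,

$$\mathbb EY_\tau(\vartheta)=\nabla J(\vartheta),\qquad Y_\tau(\vartheta)\in U_\tau^\vartheta.$$

By Lemma 1, $Z_\tau^\vartheta$ is bounded by $C(T+1)$ and is $C(T+1)$-Lipschitz in $\vartheta$. Together with (10), this shows that $Y_\tau$ is bounded by $C\Gamma_\tau$ and is $C\Gamma_\tau$-Lipschitz on $\mathbb B$.

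In step 1 we have $\bar Y(\theta_i)\in U$ and $\dim U\le3q^2$. Hence

$$
\|e_i\|\le\|\nabla\bar F(\theta_i)-\nabla J(\theta_i)\|+\|\bar Y(\theta_i)-\nabla J(\theta_i)\|+Cq\,(h+\delta/h)\,\bar\Gamma.
$$

Since $h+\delta/h\le C/q^2$, this gives $\|e_i\|_{L^2}\le C/q$.

In step 2 we have $\|\theta_i-\theta_{i'}\|\le2^j\eta\le\varrho/2$ and $h\le\varrho/2$, so all probed parameters lie in $\mathbb B$. Let $\Delta=\nabla J(\theta_i)-\nabla J(\theta_{i'})$. The vector $\bar Y(\theta_i)-\bar Y(\theta_{i'})$ lies in $U$, and $\dim U\le6k_j$. Hence

$$
\|e_i-e_{i'}\|\le\|\nabla\bar F(\theta_i)-\nabla\bar F(\theta_{i'})-\Delta\|+\|\bar Y(\theta_i)-\bar Y(\theta_{i'})-\Delta\|+C\sqrt{k_j}\,q^{-2}\,\bar\Gamma.
$$

Each of the first two terms is the error of an average of $k_j$ independent unbiased vectors of norm at most $C\Gamma_\tau2^j\eta$. Therefore

$$
\|e_i-e_{i'}\|_{L^2}\le\frac{C\,2^j\eta}{\sqrt{k_j}}+\frac{C\sqrt{k_j}}{q^2}\le\frac Cq\Big(\frac{2^j}q\Big)^{1/4}.
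$$

*Accumulated error.* Iterating $i\mapsto i'$ reaches a multiple of $q$ and uses each level $j$ at most once. By Minkowski's inequality,

$$
\|e_i\|_{L^2}\le\frac Cq\Big(1+\sum_{2^j<q}(2^j/q)^{1/4}\Big)\le\frac Cq.
$$

Lemma 4 now gives the stated accuracy.

*Cost.* In a block of $q$ iterations, level $j$ occurs $q/2^{j+1}$ times, and $k_j\le2\cdot2^{3j/2}q^{1/2}$. The block thus uses at most

$$q^2+q^{3/2}\sum_{2^j<q}2^{j/2}\le4q^2$$

episodes, and there are $q$ blocks. An iteration with $k$ episodes needs at most $2+12k\le14k$ responses. Finally, take $q$ to be the least power of two with $q\ge2$ and $C/q^2\le\epsilon$. ∎

### A.6 Proof of Theorem 5

Condition on $\theta_i$ and on $U\ne\{0\}$, and let $m=\dim U\le\min\{d,3q^2\}$. Let $\zeta$ be uniform in the unit ball of $U$. The divergence theorem in $U$ gives

$$
\mathbb Ev_i=\frac mh\,\mathbb E[J(\theta_i+h\xi_1)\,\xi_1]=\Pi_U\,\mathbb E\nabla J(\theta_i+h\zeta).
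$$

By Lemma 3(a), this is within $Ch=C/q$ of $\Pi_U\nabla J(\theta_i)$. Since $\mathbb ER_l^2\le2H^2$, the conditional variance of $v_i$ is at most $2H^2m^2/(nh^2)\le2H^2/q^2$. Both bounds are trivial when $U=\{0\}$.

Theorem 1 with $k=q^2$ bounds the projection error by $C/q$ in $L^2$. Hence $\|e_i\|_{L^2}\le C/q$, and Lemma 4 applies.

The numbers of episodes and of responses are each at most $q^2(q^2+n)\lesssim\min\{d,q^2\}^2q^6$. Choosing $q$ as in the proof of Theorem 4 gives the stated bound. ∎
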